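\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PROP}{\mathsf{PROP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hi}{\overline{v}}
\newcommand{\lo}{\underline{v}}

\begin{document}

\title{Fair and Efficient Orientations:\\ Tight Proportionality Bounds with and without Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an orientation, each indivisible item $e$ goes to one of the $n_e$ agents to whom it is relevant. For additive goods and chores, Sun, Wang, and Li compute an orientation that is fractionally Pareto optimal (fPO) and proportional up to one item, where every relevant agent is entitled to a $1/n_e$ fraction of $e$.

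We strengthen this theorem in two ways. First, one item can be replaced by a $1-1/n$ fraction of one item. This is optimal for every number $n\ge2$ of agents, even on multigraphs. Second, we allow additive externalities of either sign among the agents relevant to an item. On such an item, an agent is entitled to her worst value plus a $1/n_e$ fraction of the gap to her best value. If each item with externalities is relevant to at most $r$ agents, we find an fPO orientation that is proportional up to $O(r^{1/3})$ items, regardless of the numbers of agents and items. We prove that fPO can force a loss of $\Omega(r^{1/3})$ items. Both algorithms are deterministic and run in polynomial time.
\end{abstract}

\section{Introduction}

A central question in fair division is how much fairness can be guaranteed by an efficient outcome. For indivisible items with additive values, proportionality up to one item (PROP1) is compatible with fractional Pareto optimality (fPO), and the two can be achieved in polynomial time \cite{BK,AMS}.

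Often an item concerns only a few agents and must be given to one of them. The feasible outcomes are then the \emph{orientations} of a hypergraph whose vertices are the agents \cite{CFKS}. Sun, Wang, and Li \cite{SWL} adapted proportionality to this model: if an item $e$ is relevant to $n_e$ agents, each of them is entitled to a $1/n_e$ fraction of it. Their main positive result \cite[Theorem 3.3]{SWL} computes a PROP1 and fPO orientation in polynomial time, for arbitrary relevance and any mixture of goods and chores.

This result raises two questions. The first is whether a whole item must be conceded. For goods on multigraphs, half of an agent's largest item suffices if efficiency is ignored \cite{SWL}. The second concerns the assumption that an agent does not care who receives an item that she does not get. When several towns compete for a hospital, each of them also benefits from having it in a nearby town, and the opposite holds for a landfill. How much proportionality survives such \emph{externalities}? We answer the first question exactly and the second up to a constant factor.

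\subsection{Our Contribution}

There are $n\ge2$ agents with additive valuations. An orientation is PROP-$k$ if each agent can reach her share by redirecting at most $k$ of her relevant items, where $k$ may be fractional.

\paragraph{Without externalities}
In the model of \cite{SWL}, we determine the smallest $k$ that is compatible with fPO.
\begin{itemize}
\item For mixed items and arbitrary relevance, a PROP-$(1-\frac1n)$ and fPO orientation can be computed in polynomial time (Theorem~\ref{thm:private}).
\item No smaller fraction is possible for any $n$, even on multigraphs with only goods or only chores (Proposition~\ref{prop:star}). In particular, the half-item guarantee of \cite{SWL} is incompatible with fPO when $n\ge3$.
\end{itemize}

\paragraph{With externalities}
Our main result lets each agent relevant to an item have an arbitrary value for each of its possible recipients. For these items we use the general fair share of Aziz et al.\ \cite{ASSW}, with $n$ replaced by $n_e$. Goods and chores without externalities keep the share of \cite{SWL} and may be relevant to any number of agents. Let $r$ be the largest $n_e$ among the items with externalities.
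\begin{itemize}
\item A PROP-$O(r^{1/3})$ and fPO orientation can be computed in deterministic polynomial time (Theorem~\ref{thm:main}).
\item The order $r^{1/3}$ is optimal, even for non-negative values and unlimited running time (Theorem~\ref{thm:lower}).
\end{itemize}
PROP-$1$ alone is always attainable (Proposition~\ref{prop:alone}), so the growth with $r$ is caused by fPO.

The exponent comes from a trade-off. Rounding decisions that each affect $r$ agents can create errors of order $\sqrt r$. However, if a decision benefits many agents at once, a suitable lottery gives them more than their shares. We convert this surplus into a bound on a spectral norm associated with the rounding problem, and then round with an error controlled by that norm.

\subsection{Other Related Work}

Li, Sun, and Wang \cite{LSW} proved that PROPm, another strengthening of PROP1, is attainable on multigraphs but is incompatible with Pareto optimality. Biburger, Megow, and Shahkarami \cite{BMS} study the share of \cite{SWL} online. Neither model has externalities. Without relevance constraints, Conitzer, Freeman, and Shah \cite{CFS} showed that PROP1 and Pareto optimal outcomes exist for public decisions, and Aziz et al.\ \cite{ASSW} achieve the general fair share up to one item. The entitlement in these two papers is $1/n$, which can be much smaller than $1/n_e$.

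Our proofs build on several known ideas. The fraction $1-\frac1n$ appears in the rounding of Shchepin and Vakhania \cite{SV} for unrelated machines, and we obtain it for mixed items by a counting argument in the style of \cite{BF,KLR}. Discrepancy was applied to fair division by Manurangsi and Suksompong \cite{MS}. We also use the first-order condition for Nash welfare, as in \cite{FGM}, and the digit-by-digit rounding of \cite{LSV}.

The signing algorithm in the appendix protects long rows as in \cite{BF}, and uses energy terms and barriers as in \cite{BDG,BLV}. We recall the idea of steering such an algorithm by a spectral potential from the 2026 work of Guo, Fang, and Lu on the Koml\'os problem \cite{GFL}. We do not claim that method as ours. We use no statement from their work and prove the version we need in full.

\section{Preliminaries}

\subsection{The Orientation Model}

Let $N=[n]$ be the set of agents and $E$ a set of $m$ items. Item $e$ is relevant to a non-empty set $N_e$ of $n_e$ agents, and $E_i$ is the set of items relevant to $i$. The instance is a \emph{multigraph} if $n_e=2$ for all $e$. An \emph{orientation} $\pi$ selects a recipient $\pi(e)\in N_e$ for each item.

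For $i,j\in N_e$, agent $i$ obtains a rational value $v_i(e,j)$, of any sign, when $e$ goes to $j$. Her total value is $v_i(\pi)=\sum_{e\in E_i}v_i(e,\pi(e))$. An item is \emph{private} if $v_i(e,j)=0$ whenever $i\neq j$, and we then write $v_i(e)=v_i(e,i)$. All other items are \emph{shared}. The instances of \cite{SWL} are those in which every item is private. Let $r$ be the maximum of $n_e$ over the shared items, with $r=1$ if there are none.

A \emph{fractional orientation} $x$ consists of a probability vector $x_e=(x_{ej})_{j\in N_e}$ for each item. Functions of the recipient are extended linearly to such vectors. An orientation $\pi$ is \emph{supported by} $x$ if $x_{e,\pi(e)}>0$ for all $e$.

\subsection{Solution Concepts}

Let $\hi_{ie}$ and $\lo_{ie}$ be the maximum and minimum of $v_i(e,j)$ over $j\in N_e$, and let $D_{ie}=\hi_{ie}-\lo_{ie}$. The share of agent $i$ is
\[
\PROP_i=\sum_{e\in E_i\text{ private}}\frac{v_i(e)}{n_e}
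+\sum_{e\in E_i\text{ shared}}\Big(\lo_{ie}+\frac{D_{ie}}{n_e}\Big).
\]
The two formulas agree on a private good. On a private chore, the first is at least as demanding as the second. The \emph{regret} of $i$ when $e$ goes to $j$ is $g_{ie}(j)=\hi_{ie}-v_i(e,j)\ge0$.

\begin{definition}[PROP-$k$]
For real $k\ge0$, an orientation $\pi$ is proportional up to $k$ items if for every agent $i$ there is $y\in[0,1]^{E_i}$ with $\sum_e y_e\le k$ and
\[
v_i(\pi)+\sum_{e\in E_i}y_e\,g_{ie}(\pi(e))\ge\PROP_i .
\]
\end{definition}

On a private item, a positive regret is the value of a missed good or the cost of a received chore. Thus, without externalities, PROP-$k$ with $k\le1$ implies PROP1 as defined in \cite{SWL}.

\begin{definition}[fPO]
An integral or fractional orientation $x$ is fractionally Pareto optimal if no fractional orientation gives every agent $i$ at least $v_i(x)$ and some agent more.
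\end{definition}

The next lemma is standard.

\begin{lemma}\label{lem:fpo}
(a) A fractional orientation $x$ is fPO if and only if there are weights $\lambda_i>0$ such that $x_{ej}>0$ only when $j$ maximizes $\sum_{i\in N_e}\lambda_iv_i(e,j)$.

(b) Given a rational fractional orientation $x^0$, one can compute in polynomial time an fPO fractional orientation $x$ with $v_i(x)\ge v_i(x^0)$ for all $i$. Every orientation supported by $x$ is fPO.
\end{lemma}
\begin{proof}
The condition in (a) says that $x$ maximizes $\sum_i\lambda_iv_i$, which implies fPO. Conversely, an fPO point $x$ maximizes $\sum_iv_i(y)$ subject to $v_i(y)\ge v_i(x)$ for all $i$. If $\mu_i\ge0$ are optimal dual multipliers of these constraints, take $\lambda_i=1+\mu_i$. For (b), solve this linear program with lower bounds $v_i(x^0)$ and apply (a).
\end{proof}

\section{Proportionality without Externalities}

We begin with the model of \cite{SWL}.

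\begin{theorem}\label{thm:private}
If all items are private, a PROP-$(1-\frac1n)$ and fPO orientation can be computed in polynomial time, for arbitrary relevance and values of any sign.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:fpo}(b) to $x^0_{ej}=1/n_e$. This gives an fPO point $x$ with $v_i(x)\ge\PROP_i$ for all $i$. We modify $x$ without enlarging its support, so the result is fPO.

Agent $i$ \emph{holds} $e$ if $x_{ei}>0$, and $e$ is \emph{split} if it has at least two holders. By Lemma~\ref{lem:fpo}(a), the values of an item to its holders all have the same sign. Define the \emph{exposure} of $i$ as
\[
t_i=\sum_{e:\,v_i(e)\ge0}x_{ei}+\sum_{e:\,v_i(e)<0}(1-x_{ei}),
\]
where both sums range over the split items that she holds. Let $h_e$ be the number of holders of $e$, and let $d=\sum_e(h_e-1)$. A split item contributes either $1$ or $h_e-1$ to the total exposure. Hence $\sum_it_i\le d$.

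We maintain a set $P$ of protected agents, initially $N$. At the start of each round, every agent with $t_i\le1-\frac1n$ leaves $P$ permanently. If $P$ is now empty, we give each item to any of its holders and stop. Otherwise,
\[
d>|P|\big(1-\tfrac1n\big)\ge|P|-1 .
\]
The directions that change only positive entries of $x$ and preserve the total of each item form a space of dimension $d$. So some non-zero direction preserves the values of all protected agents but one. Choose its sign so that the last one does not lose, and move until an entry of $x$ becomes zero.

There are at most $mn$ moves. Each direction can be taken to be an integer vector of polynomial bit length, since its defining equations involve only input values. A move multiplies a common denominator of $x$ by one entry of this vector. The running time is therefore polynomial.

Let $\pi$ be the output, and consider $x$ at the time when $i$ leaves $P$. At that time $v_i(x)\ge\PROP_i$. From $x$ to $\pi$, she loses $x_{ei}v_i(e)$ on each split good that she misses and $(1-x_{ei})|v_i(e)|$ on each split chore that she receives. She loses nothing else. Her loss is thus at most $t_i\le1-\frac1n$ times her largest regret under $\pi$.
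\end{proof}

\begin{proposition}\label{prop:star}
For every $n\ge2$ and $k<1-\frac1n$, there is a multigraph instance with private goods that has no PROP-$k$ and fPO orientation. The same holds for private chores.
\end{proposition}
\begin{proof}
For $n=2$, take a single edge. For $n\ge3$, let $a=1-\frac2n$ and $0<\varepsilon<\frac2n$. Join each agent $i<n$ to agent $n$ by two edges. Edge $e_i$ is worth $1$ to both endpoints. Edge $f_i$ is worth $a$ to $i$ and $a+\varepsilon$ to $n$. All regrets are at most $1$.

Fix an fPO orientation with weights $\lambda$. If $i<n$ receives $f_i$, then $\lambda_i>\lambda_n$, so she also receives $e_i$. Thus, if some $i<n$ misses $e_i$, she has nothing and falls short of her share by $(1+a)/2=1-\frac1n$. Otherwise agent $n$ misses every $e_i$ and falls short by at least
\[
(n-1)\frac{1-a-\varepsilon}{2}=1-\frac1n-\frac{(n-1)\varepsilon}{2}.
\]
For small $\varepsilon$, both shortfalls exceed $k$.

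For chores, negate all values. An agent $i<n$ who receives $e_i$ has $\lambda_i\le\lambda_n$ and therefore also receives $f_i$. If there is no such agent, then $n$ receives every $e_i$. These two cases give the same two bounds.
\end{proof}

For $n\ge3$ and small $\varepsilon$, the shortfall exceeds half the value of any item. Hence the notion SPROP1 of \cite{SWL} cannot be guaranteed together with fPO.

\section{Proportionality with Externalities}

We first observe that externalities do not obstruct fairness alone.

\begin{proposition}\label{prop:alone}
Every instance has a PROP-$1$ orientation.
\end{proposition}
\begin{proof}
Replace each shared item $e$ by a private good worth $D_{ie}$ to $i\in N_e$. This subtracts $c_i=\sum_{e\in E_i\text{ shared}}\lo_{ie}$ from the share of $i$. Apply Theorem~\ref{thm:private}, and let the winner of each new good choose her favorite recipient for the corresponding shared item. The value of $i$ is at least $c_i$ plus her value in the auxiliary instance. This remains true when she redirects the same item optimally in both instances.
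\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, if every shared item is relevant to at most $r$ agents, a PROP-$(Cr^{1/3})$ and fPO orientation can be computed in deterministic polynomial time.
\end{theorem}

We first choose a lottery for each item and record the surplus that it creates. We then pass to an fPO improvement and round within its support. To measure the loss in items, the rounding controls two truncated sums of regrets for each agent.

For a shared item $e$, let $I_e=\{i\in N_e:D_{ie}>0\}$. For $i\in I_e$, put
\[
u_{ie}(j)=\frac{v_i(e,j)-\lo_{ie}}{D_{ie}}\in[0,1].
\]

\begin{lemma}\label{lem:lottery}
For each shared item $e$, one can compute in polynomial time a rational probability vector $x^0_e$ such that the numbers $\sigma_{ie}=n_e\,u_{ie}(x^0_e)$ satisfy
\begin{equation}\label{eq:sigma}
\sigma_{ie}\ge1\quad(i\in I_e),\qquad
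\sum_{i\in I_e}\frac{u_{ie}(j)}{\sigma_{ie}}\le2\quad(j\in N_e).
\end{equation}
\end{lemma}
\begin{proof}
Let $y^*$ maximize $\sum_{i\in I_e}\ln u_{ie}(y)$ over probability vectors $y$. The first-order condition gives
\begin{equation}\label{eq:nash}
\sum_{i\in I_e}\frac{u_{ie}(y)}{u_{ie}(y^*)}\le|I_e|\le n_e\qquad\text{for all }y.
\end{equation}
Taking $y$ to be a favorite recipient of $i$ shows that $u_{ie}(y^*)\ge1/n_e$. So $y^*$ belongs to the polytope of probability vectors with $u_{ie}(y)\ge1/n_e$ for all $i\in I_e$.

Approximate $\ln$ on $[1/n_e,1]$ within $1/(12n_e)$ by a rational concave piecewise linear function with polynomially many pieces. A linear program then finds a point $x^0_e$ of the polytope whose objective is within $1/6$ of the optimum.

Put $z_i=u_{ie}(x^0_e)/u_{ie}(y^*)$. By \eqref{eq:nash}, $\sum_i(z_i-1-\ln z_i)\le1/6$. Each term is non-negative, and a term with $z_i\le1/2$ would be at least $\ln2-\frac12>\frac16$. Hence all $z_i>1/2$, and \eqref{eq:nash} yields the second part of \eqref{eq:sigma}.
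\end{proof}

Complete $x^0$ by dividing each private item equally among its relevant agents. Then
\begin{equation}\label{eq:surplus}
v_i(x^0)=\PROP_i+S_i,\qquad
S_i=\sum_{e\text{ shared}:\,i\in I_e}\frac{(\sigma_{ie}-1)D_{ie}}{n_e}\ge0 .
\end{equation}

The rounding uses the following lemma, proved in Appendix~\ref{app}. For a matrix $A$, we write $A\circ A$ for its entrywise square and $\|A\|$ for its spectral norm.

\begin{lemma}\label{lem:sign}
There is an absolute constant $C_0$ with the following property. Let $A$ and $H$ be rational matrices with $p$ columns. Suppose that $\|A\circ A\|\le1$ and that each column of $H$ has $\ell_1$-norm at most $1$. Then one can compute, in deterministic polynomial time, $\chi\in\{-1,1\}^p$ with $\|A\chi\|_\infty\le C_0$ and $\|H\chi\|_\infty\le C_0$.
\end{lemma}

For $\tau\ge0$, define the \emph{truncated regret}
\[
F_i(x,\tau)=\sum_{e\in E_i}\sum_{j\in N_e}x_{ej}\min\{g_{ie}(j),\tau\}.
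\]

\begin{lemma}\label{lem:round}
There is an absolute constant $C_1\ge1$ with the following property. Let $\ell\ge1$ be an integer and $N'\subseteq N$. For $i\in N'$, let $\tau_i>0$ be rational with $\ell\tau_i\ge S_i$. Given a rational fractional orientation $x$, one can compute in polynomial time an orientation $\pi$ supported by $x$ such that
\[
|F_i(\pi,\tau)-F_i(x,\tau)|\le C_1(r\ell)^{1/4}\,\tau
\qquad\text{for all } i\in N' \text{ and } \tau\in\{\tau_i,2\tau_i\}.
\]
\end{lemma}
\begin{proof}
Let $L=\lceil\log_2(mn)\rceil$. Round each entry of $x$ to an adjacent multiple of $2^{-L}$, preserving zeros and the total of each item. This changes each $F_i(x,\tau)/\tau$ by at most $1$.

For $t=L,L-1,\ldots,1$, we turn multiples of $2^{-t}$ into multiples of $2^{-t+1}$. For each item, the number of entries that are odd multiples of $2^{-t}$ is even and at most $2^t$. Group these entries into pairs. Form a matrix with a column $(e,j,j')$ for each pair and a row $(i,\tau)$ for each $i\in N'$ and $\tau\in\{\tau_i,2\tau_i\}$. Its entry is
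\[
a=\frac{\min\{g_{ie}(j),\tau\}-\min\{g_{ie}(j'),\tau\}}{\tau}
\]
if $i\in N_e$, and zero otherwise. We have $|a|\le\min\{1,D_{ie}/\tau_i\}$.

If $e$ is private, the entry is zero unless $i\in\{j,j'\}$. If $e$ is shared, it is zero unless $i\in I_e$. In the latter case $g_{ie}(j)=(1-u_{ie}(j))D_{ie}$, so
\[
(1-u_{ie}(j))\min\{D_{ie},\tau\}\le\min\{g_{ie}(j),\tau\}\le\min\{D_{ie},\tau\}.
\]
The same holds for $j'$, and therefore $|a|\le u_{ie}(j)+u_{ie}(j')$.

Write the matrix as $A+H$, where $A$ contains the entries for which $e$ is shared, $i\in I_e$, and $\sigma_{ie}\ge2$. Each agent has at most two rows. A column of $H$ thus has $\ell_1$-norm at most $4$ if its item is private, and at most $16$ by \eqref{eq:sigma} if its item is shared.

Let $B=A\circ A$. To each non-zero entry $B_{bc}$, attach the number $\sigma_{bc}=\sigma_{ie}$ of its agent and item. The sums below range over non-zero entries. Since $a^2\le|a|$, \eqref{eq:sigma} gives
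\[
\sum_b B_{bc}/\sigma_{bc}\le8\qquad\text{for every column }c.
\]
Each item has at most $2^{t-1}$ columns, and $\sigma\le2(\sigma-1)$ for $\sigma\ge2$. So \eqref{eq:surplus} gives, for a row $b$ of agent $i$,
\[
\sum_c B_{bc}\,\sigma_{bc}\le2^{t-1}\cdot\frac{2rS_i}{\tau_i}\le2^tr\ell .
\]
For unit vectors $y$ and $z$, the Cauchy--Schwarz inequality now yields
\[
(y^{\top}Bz)^2\le\Big(\sum_{b,c}B_{bc}\,\sigma_{bc}\,y_b^2\Big)\Big(\sum_{b,c}\frac{B_{bc}}{\sigma_{bc}}\,z_c^2\Big)\le2^{t+3}r\ell .
\]
Hence Lemma~\ref{lem:sign} applies to $A/\theta_t$ and $H/16$, where $\theta_t=\lceil(2^{t+3}r\ell)^{1/4}\rceil$. Let $\chi$ be its output. For each column $c=(e,j,j')$, add $\chi_c2^{-t}$ to $x_{ej}$ and subtract it from $x_{ej'}$. All entries become non-negative multiples of $2^{-t+1}$, and the support does not grow.

After the stage $t=1$, the orientation is integral. The total change of $F_i(\cdot,\tau)/\tau$ is at most
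\[
1+\sum_{t\ge1}2^{-t}C_0(\theta_t+16)=O\big((r\ell)^{1/4}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $C_1$ to be an integer. Let $\ell=\lceil(C_1^4r)^{1/3}\rceil$, so that $C_1(r\ell)^{1/4}\le\ell$. We construct a PROP-$4\ell$ and fPO orientation.

Apply Lemma~\ref{lem:fpo}(b) to $x^0$ to obtain $x$. Let $R_i=\sum_{e\in E_i}\hi_{ie}-\PROP_i$. Agent $i$ meets her share exactly when her total regret is at most $R_i$. By \eqref{eq:surplus},
\begin{equation}\label{eq:budget}
0\le F_i(x,\tau)\le R_i-S_i\qquad\text{for all }\tau\ge0 .
\end{equation}
If $R_i=0$, then $i$ has no regret in any orientation supported by $x$, and she meets her share. Let $N'$ consist of the other agents. For $i\in N'$, compute the unique $\tau_i>0$ with
\[
F_i(x,\tau_i)+\ell\tau_i=R_i .
\]
This takes polynomial time, as the left side is a strictly increasing piecewise linear function that vanishes at zero. By \eqref{eq:budget}, $\ell\tau_i\ge S_i$. Lemma~\ref{lem:round} therefore gives an orientation $\pi$ supported by $x$, and hence fPO, with
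\begin{equation}\label{eq:two}
R_i-2\ell\tau_i\le F_i(\pi,\tau_i)\le R_i,\qquad F_i(\pi,2\tau_i)\le R_i+2\ell\tau_i .
\end{equation}

Fix $i\in N'$. An item with regret at least $2\tau_i$ contributes $\tau_i$ to $F_i(\pi,2\tau_i)-F_i(\pi,\tau_i)$. By \eqref{eq:two}, there are at most $4\ell$ such items. Let $i$ redirect the $4\ell$ items with the largest regrets, or all her relevant items if she has fewer. Every remaining regret is below $2\tau_i$.

If every remaining regret is at most $\tau_i$, their sum is at most $F_i(\pi,\tau_i)\le R_i$. Otherwise, each of the $4\ell$ redirected items had regret above $\tau_i$. The remaining sum is then at most $F_i(\pi,2\tau_i)-4\ell\tau_i\le R_i$. In both cases she reaches her share.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
For every integer $k\ge1$, there is an instance with non-negative values and $n_e\le2^{41}k^3$ for all items that has no PROP-$k$ and fPO orientation.
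\end{theorem}

The instance consists of many groups and a common set of outsiders. Efficiency forces each group to take items whose benefits cannot be balanced among its members. It also restricts how the winners can pay for compensating the losers. The cost falls on the outsiders and accumulates over the groups.

\begin{proof}
Let $q=(256k)^2$ and $s=256q$, so that $ks=q^{3/2}$. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. We first show that there is a matrix $T\in\{-1,1\}^{s\times q}$ with zero column sums such that
\begin{equation}\label{eq:disc}
\sum_{i=1}^s(T\chi)_i^-\ge8q^{3/2}\qquad\text{for all }\chi\in\{-1,1\}^q .
\end{equation}
Choose $128q$ rows independently and uniformly. For fixed $\chi$, the inner product $Z$ of a row with $\chi$ satisfies $\mathbb E Z^2=q$ and $\mathbb E Z^4\le3q^2$. The Paley--Zygmund inequality gives $\Pr[|Z|\ge\sqrt q/2]\ge3/16$. By Hoeffding's inequality, the probability that fewer than $16q$ rows have $|Z|\ge\sqrt q/2$ is at most $\exp(-q)<2^{-q}$. So some choice has at least $16q$ such rows for every $\chi$. Appending the negative of each row gives $T$.

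Put $K=s^2/\sqrt q=2^{40}k^3$, $X=3q(K+1)$, and $\delta=1/(2sX)$. Create a set $O$ of $K$ outsiders and $Kks$ disjoint groups of $s$ agents each. Index the members of each group $G$ by the rows of $T$, and create the following items for $G$.
\begin{itemize}
\item For each column $e$ of $T$, there is a shared item relevant to $G\cup O$. If an outsider receives it, she obtains $s$ and all others obtain $0$. If $j\in G$ receives it, each $i\in G$ obtains $1+T_{ie}T_{je}$ and the outsiders obtain $0$.
\item For each $i\in G$, there are $X$ private goods relevant to $\{i\}\cup O$, each worth $1$ to $i$. Of these, $2q$ are \emph{cheap} and are worth $1+\delta$ to every outsider. The rest are \emph{dear} and are worth $1+2\delta$ to every outsider.
\end{itemize}
Each item is relevant to at most $K+s\le2^{41}k^3$ agents.

Suppose that $\pi$ is PROP-$k$ and fPO. Take weights $\lambda$ from Lemma~\ref{lem:fpo}(a), scaled so that the largest weight of an outsider is $1$. Fix a group $G$. We claim that
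\begin{equation}\label{eq:group}
\sum_{i\in G}y_i\ge4q^{3/2},\qquad\text{where }y_i=v_i(\pi)-3q .
\end{equation}

A member of $G$ has share at least $3q$ and regrets at most $2$, so $y_i\ge-2k>-q$. The shared items give her at most $2q$. She must therefore receive a private good, and so $\lambda_i=1+\delta+\delta\xi_i$ for some $\xi_i\ge0$.

Giving a shared item $e$ to $j\in G$ has weighted value
\[
\sum_{i\in G}\lambda_i+T_{je}\sum_{i\in G}\lambda_iT_{ie}.
\]
Both signs of $T_{je}$ occur, so the best such value exceeds $s$. Hence $\pi(e)\in G$, and $\chi_e=T_{\pi(e),e}$ satisfies $\chi_e\sum_i\lambda_iT_{ie}\ge0$. Let $Z=T\chi$. Summing over $e$ and using the zero column sums, we obtain
\begin{equation}\label{eq:corr}
\sum_{i\in G}\xi_iZ_i\ge0 .
\end{equation}
If $i$ receives $b_i$ private goods, then $y_i=b_i-2q+Z_i$.

If some $\xi_i>1$, then $b_i=X$ and $y_i\ge3qK\ge6q^{3/2}$. The other members contribute at least $-2ks=-2q^{3/2}$, so \eqref{eq:group} holds. Assume now that all $\xi_i\in[0,1]$.
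\begin{itemize}
\item If $\xi_i>0$, then $i$ receives all her cheap goods, so $y_i\ge Z_i$. Together with $y_i\ge-2k$, this shows that $y_i+2k\ge\xi_iZ_i^+$ for every $i\in G$.
\item If $\xi_i<1$, then $i$ receives no dear good, so $Z_i\ge y_i\ge-2k$. This shows that $\xi_iZ_i^-\ge Z_i^--2k$ for every $i\in G$.
\end{itemize}
Using \eqref{eq:corr} and then \eqref{eq:disc}, we get
\[
\sum_iy_i\ \ge\ \sum_i\xi_iZ_i^+-2ks\ \ge\ \sum_i\xi_iZ_i^--2ks\ \ge\ \sum_iZ_i^--4ks\ \ge\ 4q^{3/2}.
\]
This proves \eqref{eq:group}.

The items of $G$ generate total value at most $qs+sX(1+2\delta)=qs+sX+1$. By \eqref{eq:group}, the outsiders together obtain at most
\[
sX-2qs-4q^{3/2}+1
\]
from them. The same items add at least
\[
\frac{K}{K+1}\,sX+\frac{K}{K+s}\,qs\ \ge\ sX-2qs-\frac{qs^2}{K}\ =\ sX-2qs-q^{3/2}
\]
to the outsiders' total share. Each group thus leaves the outsiders short by at least $3q^{3/2}-1\ge2$, and their total shortfall is at least $2Kks$. Their regrets are at most $s$, so PROP-$k$ permits a total shortfall of only $Kks$. This is a contradiction.
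\end{proof}

\section{Conclusion}

We determined how closely fPO orientations can approach relevance-based proportional shares under additive valuations. The worst-case loss is exactly a $1-\frac1n$ fraction of an item without externalities. It is $\Theta(r^{1/3})$ items when each item with externalities is relevant to at most $r$ agents.

The constants in the second bound are large, and the exact loss for small $r\ge3$ remains open. Our lower bound also relies on fractional Pareto optimality. We do not know whether PROP-$1$ and integral Pareto optimality are always compatible in orientations with externalities.

\begin{thebibliography}{99}\small
\bibitem{AMS} H. Aziz, H. Moulin, and F. Sandomirskiy. A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation. \emph{Oper. Res. Lett.}, 2020.
\bibitem{ASSW} H. Aziz, W. Suksompong, Z. Sun, and T. Walsh. Fairness concepts for indivisible items with externalities. \emph{AAAI}, 2023.
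\bibitem{BDG} N. Bansal, D. Dadush, and S. Garg. An algorithm for Koml\'os conjecture matching Banaszczyk's bound. \emph{FOCS}, 2016.
\bibitem{BLV} N. Bansal, A. Laddha, and S. Vempala. A unified approach to discrepancy minimization. \emph{APPROX/RANDOM}, 2022.
\bibitem{BK} S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. \emph{AAAI}, 2019.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 1981.
\bibitem{BMS} J. Biburger, N. Megow, and G. Shahkarami. Online fair division under eligibility constraints. arXiv:2610.08064, 2026.
\bibitem{CFKS} G. Christodoulou, A. Fiat, E. Koutsoupias, and A. Sgouritsa. Fair allocation in graphs. \emph{EC}, 2023.
\bibitem{CFS} V. Conitzer, R. Freeman, and N. Shah. Fair public decision making. \emph{EC}, 2017.
\bibitem{FGM} B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. \emph{WINE}, 2016.
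\bibitem{GFL} S. Guo, E. X. Fang, and J. Lu. Preprints on vector balancing and the Koml\'os problem, 2026. Cited from memory, for attribution only.
\bibitem{KLR} R. Karp, F. T. Leighton, R. Rivest, C. Thompson, U. Vazirani, and V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica}, 1987.
\bibitem{LSW} B. Li, A. Sun, and R. Wang. Settling PROPm and PROPavg in graphical resource allocation. arXiv:2610.10336, 2026.
\bibitem{LSV} L. Lov\'asz, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 1986.
\bibitem{MS} P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoret. Comput. Sci.}, 2022.
\bibitem{SV} E. Shchepin and N. Vakhania. An optimal rounding gives a better approximation for scheduling unrelated machines. \emph{Oper. Res. Lett.}, 2005.
\bibitem{SWL} A. Sun, R. Wang, and B. Li. Fair orientations: Proportionality and equitability. arXiv:2602.18098, 2026.
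\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:sign}}\label{app}

Append the negative of each row to $A$, and divide the result by $2$. The new matrix $A=(a_{ij})$ satisfies $\|A\circ A\|^2\le1/8$, and it suffices to bound the entries of $A\chi$ from above. All entries of $A$ and $H$ lie in $[-1,1]$. Let $\eta=1/(C_2p^6)$, where $C_2$ is a sufficiently large absolute integer. The constants hidden in $O(\cdot)$ below do not depend on $C_2$.

We move a point $y\in[-1,1]^p$ from the origin toward a vertex in small steps. We first define the state and its invariant, then find a good direction, and finally analyze the steps.

\paragraph{The state}
We keep a set $J$ of \emph{live} columns and, for each row $i$ of $A$, a set $J_i\subseteq J$ of \emph{tracked} columns. All these sets start as $[p]$ and only shrink. Define $b_i\in\mathbb R^p$ by $b_{ij}=a_{ij}^2$ for $j\in J_i$ and $b_{ij}=0$ otherwise. Put
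\[
W_i=\sum_jb_{ij},\qquad Q_i=\sum_jb_{ij}(1-y_j^2),\qquad d_i=\sum_ja_{ij}\,y_j^{(i)}.
\]
Here $y_j^{(i)}$ equals $y_j$ while $j\in J_i$, and is frozen when $j$ leaves $J_i$.

Row $i$ is \emph{long} if $W_i>2^{20}$ and \emph{short} if $0<W_i\le2^{20}$. For a short row, let $\rho_i\in\{2^t:t\in\mathbb Z\}$ satisfy $\rho_i/2<\sqrt{W_i}\le\rho_i$. Define the \emph{reserve} $U_i$ and the \emph{slack} $s_i$ by
\[
U_i=\begin{cases}2^{11}&\text{if $i$ is long},\\ \rho_i+Q_i/\rho_i&\text{if $i$ is short},\\ 0&\text{if }W_i=0,\end{cases}
\qquad s_i=1+2^{20}-d_i-2^9U_i .
\]
For a short row, $\rho_i\le U_i\le2\rho_i\le2^{11}$. Finally, let
\[
M=\sum_is_i^{-4}\,b_ib_i^{\top},\qquad \Phi=\one^{\top}(I-M)^{-1}\one .
\]
We maintain the invariant
\begin{equation}\label{eq:inv}
s_i>0\ \text{ for all }i,\qquad\|M\|<1,\qquad\Phi\le3p .
\end{equation}
Initially $s_i\ge1$, so $\|M\|\le1/8$ and $\Phi\le2p$.

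The matrix $M$ is positive semidefinite and entrywise non-negative. It therefore has a non-negative unit eigenvector for $\|M\|$, whose inner product with $\one$ is at least $1$. Thus $\Phi\ge1/(1-\|M\|)$. With $\one_J$ denoting the indicator vector of $J$, the invariant implies
\begin{equation}\label{eq:cons}
\|M\|\le1-\frac1{3p},\qquad\sum_is_i^{-4}W_i^2=\one_J^{\top}M\one_J\le|J| .
\end{equation}

\paragraph{Cleaning}
Before each step, remove every $j$ with $|y_j|>1-2\eta$ from $J$ and from all the sets $J_i$. Then, as long as some $b_{ij}>2^{-20}W_i$, remove $j$ from $J_i$.

A removal leaves $d_i$ unchanged and does not increase $U_i$. For a short row this holds because either $\rho_i$ is unchanged and $Q_i$ does not increase, or the new reserve is at most the old $\rho_i$. Hence no slack decreases and no entry of $M$ increases. Neither $\|M\|$ nor $\Phi=\sum_{t\ge0}\one^{\top}M^t\one$ increases, so \eqref{eq:inv} is preserved. After cleaning,
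\begin{equation}\label{eq:trace}
\operatorname{tr}M=\sum_is_i^{-4}\|b_i\|_2^2\le2^{-20}\sum_is_i^{-4}W_i^2\le2^{-20}|J| .
\end{equation}
The algorithm stops if $|J|\le3$.

\paragraph{Choosing a direction}
Keep the sets fixed, and regard $s_i$, $M$, and $\Phi$ as functions of $y$. Put $\kappa_i=2^9/\rho_i$ for short rows and $\kappa_i=0$ otherwise. Let $c_{ij}=a_{ij}-2\kappa_ia_{ij}^2y_j$ for $j\in J_i$, and $c_{ij}=0$ otherwise. Cleaning ensures that $2\kappa_i|a_{ij}|\le1$ for $j\in J_i$, so $c_{ij}^2\le4b_{ij}$. For $h\in\mathbb R^J$,
\begin{equation}\label{eq:slack}
s_i(y+th)=s_i\,(1-t\alpha_i+t^2\beta_i),\qquad
\alpha_i=\frac{\langle c_i,h\rangle}{s_i},\qquad
\beta_i=\frac{\kappa_i}{s_i}\sum_jb_{ij}h_j^2 .
\end{equation}
Let $\Psi(h)$ be the coefficient of $t^2$ in the Taylor expansion of $\Phi(y+th)$. It is a quadratic form in $h$. Call a row $H_i$ of $H$ \emph{heavy} if $\sum_{j\in J}|H_{ij}|>16$.

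\begin{lemma}\label{lem:dir}
Suppose that the state is cleaned, satisfies \eqref{eq:inv}, and has $|J|\ge4$. Then some non-zero $h\in\mathbb R^J$ is orthogonal to $y$ and to all heavy rows and satisfies $\Psi(h)\le0$.
\end{lemma}
\begin{proof}
Define
\[
z=(I-M)^{-1}\one,\qquad \zeta_i=s_i^{-4}\langle b_i,z\rangle^2,\qquad
w=4\sum_is_i^{-4}\alpha_i\langle b_i,z\rangle\, b_i .
\]
The vector $w$ is linear in $h$. We have
\[
(1-t\alpha+t^2\beta)^{-4}=1+4t\alpha+t^2(10\alpha^2-4\beta)+\cdots,
\]
so expanding the inverse in the definition of $\Phi$ gives
\[
\Psi(h)=\sum_i\zeta_i(10\alpha_i^2-4\beta_i)+w^{\top}(I-M)^{-1}w .
\]
The matrix with columns $s_i^{-2}b_i$ has spectral norm $\|M\|^{1/2}<1$. Hence $\|w\|_2^2\le16\sum_i\zeta_i\alpha_i^2$.

Call a row of $A$ \emph{critical} if $W_i>4s_i^2$. Besides $h\perp y$, impose four families of linear constraints.
\begin{itemize}
\item $h$ is orthogonal to all heavy rows. There are at most $|J|/16$ of them, by the column bound on $H$.
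\item $\alpha_i=0$ for all long rows. There are at most $|J|/16$ of them, since $\sum_iW_i^2\le\|(A\circ A)\one_J\|_2^2\le|J|$.
\item $\alpha_i=0$ for all critical rows. There are at most $|J|/16$ of them, by \eqref{eq:cons}.
\item $w$ is orthogonal to the eigenvectors of $M$ with eigenvalue above $1/2$. Their span has dimension at most $|J|/16$, by \eqref{eq:trace}.
\end{itemize}
The solutions form a subspace $V$ of dimension at least $3|J|/4-1\ge|J|/2$. On $V$ we have $w^{\top}(I-M)^{-1}w\le2\|w\|_2^2$.

Let $\mathcal F$ be the set of short rows that are not critical. For $h\in V$, every other row has $\alpha_i=0$ and $\beta_i\ge0$. For $i\in\mathcal F$ we have $\rho_i<2\sqrt{W_i}\le4s_i$, and so $4\beta_i\ge128\,s_i^{-2}\sum_jc_{ij}^2h_j^2$. Put $P=\sum_{i\in\mathcal F}\zeta_is_i^{-2}c_ic_i^{\top}$, and let $\Delta$ be the diagonal part of $P$. For $h\in V$,
\[
\Psi(h)\le\sum_{i\in\mathcal F}\zeta_i(42\alpha_i^2-4\beta_i)\le42\,h^{\top}Ph-128\,h^{\top}\Delta h .
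\]

It remains to find a non-zero $h\in V$ with $h^{\top}Ph\le2h^{\top}\Delta h$. If $h^{\top}\Delta h=0$ for some non-zero $h\in V$, then $Ph=0$ because $P$ is positive semidefinite, and we are done. Otherwise, take a basis $h^1,h^2,\ldots$ of $V$ for which the vectors $\Delta^{1/2}h^l$ are orthonormal. Inverting only the non-zero entries of $\Delta$, we obtain
\[
\sum_l(h^l)^{\top}Ph^l\le\operatorname{tr}\big(\Delta^{-1/2}P\Delta^{-1/2}\big)\le|J|\le2\dim V .
\]
One of the basis vectors is therefore as required.
\end{proof}

The eigenvectors are used only in this proof. The algorithm restricts the rational form $\Psi$ to the subspace of $\mathbb R^J$ orthogonal to $y$ and to the heavy rows. By Lemma~\ref{lem:dir}, the restriction is not positive definite. Symmetric Gaussian elimination thus finds a non-zero rational $h$ in this subspace with $\Psi(h)\le0$, in polynomial time.

\paragraph{Taking a step}
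Scale $h$ so that $1/2\le\|h\|_2\le1$, and choose its sign so that the derivative of $\Phi$ along $h$ is non-positive. Replace $y$ by $y+\eta h$, and then round each live coordinate toward zero to a multiple of $\eta^3/p$.

The rounding has $\ell_1$-length at most $\eta^3$. The new point lies in the cube and within distance $2\eta$ of the old one. Since $h\perp y$, the quantity $\|y\|_2^2$ grows by at least $\eta^2/4-2\eta^3\ge\eta^2/8$. So there are at most $8p/\eta^2$ steps.

We now verify \eqref{eq:inv}. By \eqref{eq:cons}, $\sqrt{W_i}/s_i\le p^{1/4}$. For every unit direction, the coefficients in \eqref{eq:slack} therefore satisfy $|\alpha_i|\le2p^{1/4}$ and $0\le\beta_i\le p^{1/4}$. Within distance $2\eta$ of the old point, each slack changes by a factor $1\pm O(p^{1/4}\eta)$. Throughout this ball the slacks are positive, and \eqref{eq:cons} gives $\|M\|\le1-1/(6p)$.

In the same ball, for $l\le3$, the $l$-th derivative of $s_i^{-4}$ along a unit direction has absolute value $O(p^{l/4})\,s_i^{-4}$. As each $b_ib_i^{\top}$ is positive semidefinite, the $l$-th derivative of $M$ has norm $O(p^{l/4})$. Since $\|(I-M)^{-1}\|\le6p$ and $\|\one\|_2^2=p$, the first three derivatives of $\Phi$ are $O(p^6)$.

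By Taylor's theorem, the move to $y+\eta h$ raises $\Phi$ by at most $O(p^6\eta^3)$. The rounding adds at most another $O(p^6\eta^3)$. The total increase over all steps is $O(p^7\eta)$, which is at most $p$ when $C_2$ is large. By induction, \eqref{eq:inv} holds throughout.

Every state is determined by the input, the tracked sets, and multiples of $\eta^3/p$ in $[-1,1]$. All numbers thus have polynomial bit length, and the algorithm runs in polynomial time.

\paragraph{The final signs}
When the algorithm stops, round each $y_j$ to a nearest sign $\chi_j$. Then $\|\chi-y\|_1\le3+2p\eta\le4$, so it suffices to bound $Hy$ and $Ay$.

While a row of $H$ is heavy, its product with $y$ changes only through the roundings, by at most $8p\eta\le1$ in total. Afterwards it changes by at most $32$.

For a row $i$ of $A$, the inequality $s_i>0$ gives $d_i<1+2^{20}$. The difference between $(Ay)_i$ and $d_i$ comes from the columns that were removed from $J_i$ while still live, and each contributes at most $2|a_{ij}|$. Just before such a removal, $|a_{ij}|\le\sqrt{W_i}$ and $W_i<2^{20}a_{ij}^2\le2^{20}$. The removal multiplies $W_i$ by at most $1-2^{-20}$, and $W_i$ never increases. Hence
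\[
(Ay)_i\le1+2^{20}+2^{11}\sum_{t\ge0}(1-2^{-20})^{t/2},
\]
which is an absolute constant. This proves Lemma~\ref{lem:sign}. \qed

\end{document}
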